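# The Convergence Window of Gauss Runge-Kutta Methods for Accelerated Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The Bregman Lagrangian yields ordinary differential equations (ODEs) that minimize a convex function at the rate $O(t^{-p})$. For $p>2$ their stiffness grows without bound, and A-stable Runge-Kutta methods with a fixed step have been proposed as a way to keep this rate. We ask for which $p>2$ the resulting algorithm converges at all, and we answer the question for the Gauss methods of every order. For any step size and any friction coefficient, the iterates converge to the minimizer of every smooth strongly convex function if and only if $3<p\le4$. For $p\le3$ they can diverge on a $C^\infty$ objective with condition number arbitrarily close to one. For $p>4$ they typically approach a wrong point or a 2-cycle. For $3<p<4$ and objectives with Lipschitz Hessian, the exact rate is $N^{-(p-2)/2}$. The internal stages behave differently: they retain the rate $O(N^{-p})$ if and only if $p\ge6$. The thresholds come from a dual ODE, driven by the Fenchel conjugate of the objective, which the method eventually follows.

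**INDEX TERMS** Implicit Runge-Kutta methods, Gauss methods, A-stability, Fenchel conjugate, convex optimization.

## I. INTRODUCTION

Momentum is the standard way to speed up gradient methods for convex minimization [1], [2], and it is often studied in continuous time. Su *et al.* [3] identified the ODE behind Nesterov's method, and Wibisono *et al.* [4] placed it in a family with arbitrary polynomial rates. We consider

$$\ddot x+\frac{\alpha}{t+1}\dot x+p^2(t+1)^{p-2}\nabla f(x)=0. \tag{1}$$

For $\alpha=2p+1$, its solutions satisfy $f(x(t))-f(x^*)=O(t^{-p})$ [5].

How much of this rate survives discretization depends on the integrator. Zhang *et al.* [5] obtained $O(N^{-pq/(q+1)})$ for explicit Runge-Kutta methods of order $q$, using a flatness assumption and a step that shrinks with $N$. França *et al.* [6] proved rate matching up to a controlled error for presymplectic integrators over long finite times. Ushiyama *et al.* [7] showed that a method with a bounded stability domain gains nothing from rescaling time. Proximal schemes do gain from it [8].

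Chen and Li [9] therefore proposed A-stable Runge-Kutta methods with a step independent of $N$. They stated the rate $O((1-C\mu/L)^NN^{-p})$ for strongly convex objectives. In their experiments on a quadratic, however, the two-stage method of order four, which is a Gauss method, fell short of $N^{-p}$ at $p=4$ and $p=5$.

In this paper, we determine the exponents $p>2$ for which this algorithm converges when the integrator is a Gauss method. The table summarizes the answer. Its last two columns give the exact decay of the objective gap on a generic quadratic, subject to a curvature bound when $p=4$.

| Exponent | Iterates on smooth strongly convex $f$ | Gap at iterates | Gap at stages |
|---|---|---|---|
| $2<p\le3$ | can diverge | $N^{-(p-2)/2}$ | $N^{-3(p-2)/2}$ |
| $3<p\le4$ | always converge | $N^{-(p-2)/2}$ | $N^{-3(p-2)/2}$ |
| $p>4$ | typically a wrong limit or 2-cycle | no decay | $N^{-2(p-3)}$ |

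The thresholds and exponents do not depend on the order, the step size or the friction. In particular, the rate stated in [9] fails for Gauss methods.

The closest earlier work comes from numerical analysis. Iserles [10] and Niesen [11] studied global errors for oscillators of growing frequency by expanding in the step size. Ascher [12] and Ascher and Reich [13] showed that symmetric schemes with very large steps follow an auxiliary "ghost" equation, and that the midpoint rule can mishandle a slowly varying high frequency. Our dual ODE is a ghost equation in their sense. To our knowledge, its description through the Fenchel conjugate, the resulting global convergence theorem and the matching divergence theorem are new.

Section II sets up the scheme. Section III contains the convergence analysis and the main theorem. Section IV constructs the divergent orbit. Section V gives examples, and Section VI concludes.

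## II. PROBLEM FORMULATION AND PRELIMINARY

Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Let $\mathcal S$ be the union of these classes over all $d$ and $0<\mu\le L$. We minimize $f\in\mathcal S$, and we translate so that

$$x^*=0,\qquad f(x^*)=0.$$

The conjugate $f^*$ is $1/L$-strongly convex, and $\nabla f^*=(\nabla f)^{-1}$ is $1/\mu$-Lipschitz.

### A. THE RESCALED ODE

Fix $p>2$, $\alpha\ge0$, a step $h>0$ and an initial time $t_0\ge0$. In the variable $\tau=(t+1)/h$ the step equals one, and (1) becomes

$$x'=v,\qquad v'=-\frac\alpha\tau v-\sigma(\tau)\nabla f(x),\qquad \sigma(\tau)=\beta\tau^m, \tag{2}$$

where $m=p-2$ and $\beta=p^2h^p$. We write

$$\tau_n=\frac{t_0+1}{h}+n,\qquad \sigma_n=\sigma(\tau_n),\qquad \varepsilon_n=\sigma_n^{-1/2}\asymp n^{-m/2}.$$

### B. IMPLICIT RUNGE-KUTTA INTEGRATORS

Let $(A,b)$ be an $s$-stage method with invertible $A$ and nodes $c_i\ge0$. Let $R$ be its stability function. Put

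$$u=A^{-1}\mathbf 1,\qquad \rho=R(\infty)=1-b^Tu,$$

$$\Gamma_n=\operatorname{diag}\Big(\frac{\alpha}{\tau_n+c_i}\Big),\qquad \Sigma_n=\operatorname{diag}\big(\sigma(\tau_n+c_i)\big).$$

Matrices of size $s\times s$ act blockwise on columns of $s$ vectors.

*Definition 1:* An *orbit* is a sequence with $v_0=0$ that satisfies, for all $n\ge0$,

$$X_n=\mathbf 1x_n+AV_n,\qquad V_n=\mathbf 1v_n-A(\Gamma_nV_n+\Sigma_nG_n), \tag{3}$$

$$x_{n+1}=x_n+b^TV_n,\qquad v_{n+1}=v_n-b^T(\Gamma_nV_n+\Sigma_nG_n), \tag{4}$$

with $G_{n,i}=\nabla f(X_{n,i})$. We call $x_n$ the *iterates* and $X_{n,i}$ the *stages*. The orbit is *nontrivial* if $(x_n,v_n)$ is not eventually zero.

For $\alpha=2p+1$, this is the iteration of [9]. Eliminate $V_n=A^{-1}X_n-ux_n$ and put $D_n=(A^{-1}+\Gamma_n)A^{-1}$. Then (3)-(4) are equivalent to

$$\Sigma_nG_n+D_nX_n=uv_n+(A^{-1}+\Gamma_n)u\,x_n, \tag{5}$$

$$x_{n+1}=\rho x_n+b^TA^{-1}X_n,\qquad v_{n+1}=\rho v_n-(b^TA^{-1}u)x_n+b^TA^{-2}X_n. \tag{6}$$

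*Lemma 2:* Let $f\in\mathcal S_{\mu,L}$ and $\underline\sigma_n=\min_i\sigma(\tau_n+c_i)$. Let $C_0/2$ bound $\|u\|$, $\|D_n\|$ and $\|(A^{-1}+\Gamma_n)u\|$ for all $n$. If $\mu\underline\sigma_n\ge C_0$, then (5) has exactly one solution, and

$$\|X_n\|\le\frac{C_0}{\mu\underline\sigma_n}\big(\|x_n\|+\|v_n\|\big). \tag{7}$$

The same inequality holds for the differences of two states and of their stages.

*Proof:* Substituting $X_{n,i}=\nabla f^*(G_{n,i})$ turns (5) into a fixed-point equation for $G_n$ with contraction constant at most $1/2$. Moreover,

$$\mu\underline\sigma_n\|X_n\|\le\|\Sigma_nG_n\|\le\tfrac12C_0\big(\|X_n\|+\|x_n\|+\|v_n\|\big),$$

which gives (7). For differences, use $\|\nabla f(x)-\nabla f(y)\|\ge\mu\|x-y\|$. ■

Thus all late steps are uniquely defined. Our convergence results hold whichever solutions are selected in the early steps. Our counterexamples have a unique solution at every step.

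### C. GAUSS METHODS

The $s$-stage Gauss method is collocation at the zeros $0<c_1<\dots<c_s<1$ of $\Pi(t)=P_s(1-2t)$, where $P_s$ is the Legendre polynomial. We use the following standard facts [14], [15]. The method is A-stable and has order $2s$. Its weights satisfy $b_i=b_{s+1-i}>0$. The eigenvalues of $A$ have positive real parts, and $|R|=1$ on the imaginary axis. With $B=\operatorname{diag}(b_i)$,

$$BA+A^TB=bb^T. \tag{8}$$

*Lemma 3:* Let $\kappa=2s(s+1)$. For the Gauss method, $\rho=(-1)^s$, $u_{s+1-i}=-\rho u_i\ne0$, and

$$b^TA^{-1}=-\rho u^TB,\qquad u^TBu=\kappa,\qquad u^TBA^{-1}u=\kappa^2/2.$$

The numbers $\gamma_i=(A^{-1}u)_i/(\kappa u_i)$ are distinct and lie in $(0,1)$.

*Proof:* If $q$ is a polynomial of degree at most $s$ with $q(0)=0$, collocation gives $q(c_i)=\sum_ja_{ij}q'(c_j)$ and $q(1)=\sum_jb_jq'(c_j)$. Also,

$$\Pi(0)=1,\qquad \Pi(1-t)=(-1)^s\Pi(t),\qquad t(1-t)\Pi''+(1-2t)\Pi'+\tfrac\kappa2\Pi=0.$$

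In particular, $\Pi'(0)=-\kappa/2$.

The choice $q=1-\Pi$ gives $u_i=-\Pi'(c_i)\neq0$ and $\rho=(-1)^s$, and hence the symmetry of $u$. The choice $q=-\Pi'-\frac\kappa2\Pi$ gives $b^TA^{-1}u=-\rho\kappa$ and

$$\gamma_i=\frac12+\frac1\kappa\Big(\frac1{1-c_i}-\frac1{c_i}\Big).$$

This increases strictly with $c_i$. It lies in $(0,1)$ because $\sum_i1/c_i=\sum_i1/(1-c_i)=\kappa/2$.

Multiplying (8) by $u$ gives $A^TBu=-\rho b$, and the first two identities follow. Evaluating the quadratic form (8) at $A^{-1}u$ gives the third. ■

For Gauss methods we set

$$\xi_n=\rho^nx_n,\qquad \eta_n=\rho^nv_n,\qquad r_n^2=\|\xi_n\|^2+\varepsilon_n^2\|\eta_n\|^2.$$

Then (6) reads

$$\xi_{n+1}=\xi_n-\rho^nu^TBX_n,\qquad \eta_{n+1}=\eta_n+\kappa\xi_n-\rho^nu^TBA^{-1}X_n. \tag{9}$$

For a positive definite matrix $H$, the *frozen step* is the Gauss step for $x''=-\sigma_nHx$. Its stages are

$$\bar X_n=(\sigma_nH+A^{-2})^{-1}(uv_n+A^{-1}u\,x_n), \tag{10}$$

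where $H$ acts on each block. Any pair $X_n,G_n$ satisfying (5) obeys

$$(\sigma_nH+A^{-2})(X_n-\bar X_n)=\sigma_nHX_n-\Sigma_nG_n+\Gamma_n(ux_n-A^{-1}X_n). \tag{11}$$

Along an eigenvector of $H$ with eigenvalue $\lambda$, put $\omega=\sqrt\lambda/\varepsilon_n$. The frozen step multiplies $x+\mathrm iv/\omega$ by $R(-\mathrm i\omega)=\rho e^{\mathrm i\theta}$. It is therefore the map

$$(\xi,\eta)\mapsto(\xi\cos\theta-\omega^{-1}\eta\sin\theta,\ \ \omega\xi\sin\theta+\eta\cos\theta). \tag{12}$$

The function $R$ has real coefficients, and $R(z)=\rho(1+\kappa/z+O(z^{-2}))$ by Lemma 3. Hence $\theta$ is an odd analytic function of $1/\omega$ near zero, with $\theta=\kappa/\omega+O(\omega^{-3})$.

*Remark 4:* For $f(x)=\lambda x^2/2$ and $x_0=1$, the iterates and stages are rational functions of $\lambda$. By (6) and (7), $x_n\to\rho^n$ as $\lambda\to\infty$. So for all $\lambda$ outside a countable set, the Gauss orbit exists, is unique and is nontrivial.

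## III. CONVERGENCE ANALYSIS

The integrator is a Gauss method unless stated otherwise. Estimates are for large $n$, and unspecified constants may depend on everything except $n$. Define the *dual potential*

$$F(w)=\frac12\sum_{i=1}^sb_i\big(f^*(u_iw)+f^*(-u_iw)\big).$$

By Lemma 3, $F\in\mathcal S_{\kappa/L,\kappa/\mu}$. Its minimum is $F(0)=0$.

*Lemma 5:* Let $2<p\le4$, $f\in\mathcal S$ and $w_n=\varepsilon_n^2\eta_n$. Every orbit satisfies

$$G_{n,i}=\rho^nu_iw_n+O(\varepsilon_n^2r_n), \tag{13}$$

$$\xi_{n+2}=\xi_n-2\nabla F(w_n)+O(\varepsilon_n^2r_n),\qquad \eta_{n+2}=\eta_n+2\kappa\xi_n+O(\varepsilon_nr_n). \tag{14}$$

*Proof:* Since $m\le2$, we have $1/n=O(\varepsilon_n)$. Lemma 2 gives $X_n=O(\varepsilon_nr_n)$, and $\Sigma_n=\sigma_n(I+O(1/n))$. So (5) gives (13).

By (9), $\xi_{n+1}=\xi_n+O(\varepsilon_nr_n)$ and $\eta_{n+1}=\eta_n+\kappa\xi_n+O(\varepsilon_nr_n)$. It follows that $r_{n+1}=(1+O(\varepsilon_n))r_n$ and $w_{n+1}=w_n+O(\varepsilon_n^2r_n)$, and that the second formula in (14) holds.

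Substituting $X_{n,i}=\nabla f^*(G_{n,i})$ in (9) gives

$$\xi_{n+1}=\xi_n-\sum_ib_i\rho^nu_i\nabla f^*(\rho^nu_iw_n)+O(\varepsilon_n^2r_n).$$

For even $s$, the sum equals $\nabla F(w_n)$ by the symmetry of $b$ and $u$. For odd $s$, two consecutive sums add up to $2\nabla F(w_n)+O(\varepsilon_n^2r_n)$. ■

Thus the method eventually integrates the *dual ODE*

$$\eta''+\kappa\nabla F\big(\eta/\sigma(\tau)\big)=0,\qquad \xi=\eta'/\kappa. \tag{15}$$

Position and velocity have exchanged roles, the friction has disappeared, and the stiffness $\tau^{p-2}$ has become $\tau^{2-p}$. We now use the energy of (15) as a Lyapunov function.

*Proposition 6:* Let $f\in\mathcal S$. For every orbit there are $c,C>0$ such that

$$r_N=\begin{cases}O(N^{-c}),&3<p\le4,\\ O(N^{C}),&p=3,\\ O(\exp(CN^{3-p})),&2<p<3.\end{cases}$$

*Proof:* Put

$$E_n=\frac\kappa2\|\xi_n\|^2+\sigma_nF(\eta_n/\sigma_n)\asymp r_n^2,\qquad Q_n=\langle\xi_n,\eta_n\rangle.$$

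By (14) and the Lipschitz continuity of $\nabla F$,

$$\begin{aligned}\tfrac\kappa2\|\xi_{n+2}\|^2&=\tfrac\kappa2\|\xi_n\|^2-2\kappa\langle\xi_n,\nabla F(w_n)\rangle+O(\varepsilon_n^2r_n^2),\\ \sigma_nF(\eta_{n+2}/\sigma_n)&=\sigma_nF(w_n)+2\kappa\langle\xi_n,\nabla F(w_n)\rangle+O(\varepsilon_n^2r_n^2).\end{aligned}$$

With $w=\eta/\sigma$, strong convexity gives

$$\partial_\sigma\big[\sigma F(\eta/\sigma)\big]=F(w)-\langle\nabla F(w),w\rangle\le-\frac{\kappa\|\eta\|^2}{2L\sigma^2}.$$

Integrate this from $\sigma_n$ to $\sigma_{n+2}$ with $\eta=\eta_{n+2}$, and use $\varepsilon_n^2-\varepsilon_{n+2}^2=\varepsilon_n^2(2m/n+O(n^{-2}))$. Adding the three estimates, we obtain

$$E_{n+2}\le E_n-\frac{\kappa m}{Ln}\varepsilon_n^2\|\eta_n\|^2+C\varepsilon_n^2r_n^2. \tag{16}$$

Again by (14),

$$Q_{n+2}-Q_n=2\kappa\|\xi_n\|^2-2\langle\nabla F(w_n),\eta_n\rangle+O(\varepsilon_nr_n^2), \tag{17}$$

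where $\langle\nabla F(w_n),\eta_n\rangle\asymp\varepsilon_n^2\|\eta_n\|^2$. Since $1/n=O(\varepsilon_n)$, we also have $2|Q_n|/n\le\kappa\|\xi_n\|^2+C\varepsilon_n^2\|\eta_n\|^2$. Therefore

$$\frac{Q_{n+2}}{n+2}-\frac{Q_n}n\ge\frac{\kappa\|\xi_n\|^2-C\varepsilon_n^2\|\eta_n\|^2}{n}-C\varepsilon_n^2r_n^2.$$

Combine this with (16). For a small fixed $\delta>0$, the quantity $W_n=E_n-\delta Q_n/n$ satisfies $W_n\asymp r_n^2$ and

$$W_{n+2}\le\Big(1-\frac cn+\frac{C}{n^{p-2}}\Big)W_n. \tag{18}$$

Iterating over even and odd $n$ proves the three bounds. ■

The two corrections in (18) balance at $p=3$. Proposition 9 will show that this threshold is attained. First we determine the exact rate.

*Proposition 7:* Let $f\in\mathcal S$ satisfy $\nabla f(x)=Hx+O(\|x\|^2)$ near $0$, with $H=\nabla^2f(0)$. Assume either that $3<p\le4$, or that $f$ is quadratic and $2<p\le4$. If $p=4$, assume also that $h^4\lambda_{\max}(H)<s^2(s+1)^2$. Then, for every nontrivial orbit and every $i$, both

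$$\limsup_{N\to\infty}N^{(p-2)/2}f(x_N)\qquad\text{and}\qquad\limsup_{N\to\infty}N^{3(p-2)/2}f(X_{N,i})$$

are finite and positive.

*Proof:* Put $e_n=\varepsilon_n/n$ if $f$ is quadratic, and $e_n=\varepsilon_n^2$ otherwise. In both cases $\sum e_n<\infty$. In the second case $r_n$ is bounded by Proposition 6, so $G_n-HX_n=O(\varepsilon_n^2r_n)$. Thus (11) gives $X_n-\bar X_n=O(e_nr_n)$. By (9), the step differs from the frozen step by $O(e_nr_n)$.

Fix a unit eigenvector of $H$ with eigenvalue $\lambda$, and let $\omega_n=\sqrt\lambda/\varepsilon_n$. Let $a_n$ and $y_n$ be the components of $\xi_n$ and $\eta_n/\omega_n$ along it. The map (12) is an exact rotation of $(a_n,y_n)$, and $\omega_{n+1}/\omega_n=1+m/(2\tau_n)+O(n^{-2})$. Hence

$$\omega_{n+1}(a_{n+1}^2+y_{n+1}^2)=\omega_n\Big[a_n^2+y_n^2+\frac m{2\tau_n}(a_n^2-y_n^2)+O(e_nr_n^2)\Big],$$

$$a_{n+1}y_{n+1}=\Big(1-\frac m{2\tau_n}\Big)a_ny_n+\frac\kappa{\omega_n}(a_n^2-y_n^2)+O(\varepsilon_n^2r_n^2).$$

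We cancel the term $a_n^2-y_n^2$ with a corrected action of Ermakov-Lewis type [16]:

$$I_n=\omega_n(a_n^2+y_n^2-g_na_ny_n),\qquad g_n=\frac{m\omega_n}{2\kappa\tau_n}.$$

The product $\omega_ng_n$ is proportional to $\tau_n^{m-1}$, and $g_n\varepsilon_n^2=O(e_n)$. So

$$I_{n+1}-I_n=\omega_n\Big[\frac{(2-m)g_n}{2\tau_n}a_ny_n+O(e_nr_n^2)\Big].$$

If $m<2$, then $g_n\to0$ and $\sum g_n/\tau_n<\infty$. If $m=2$, the first term vanishes and $g_n=2h^2\sqrt\lambda/(s(s+1))<2$. In either case, the sum of $I_n$ over an eigenbasis is comparable to $r_n^2/\varepsilon_n$, and its relative increments are absolutely summable. For a nontrivial orbit it therefore has a finite positive limit, so

$$r_n^2\asymp\varepsilon_n.$$

Together with $X_n=O(\varepsilon_nr_n)$, this proves that both upper limits are finite.

Suppose that $\|\xi_n\|=o(r_n)$ or that $\varepsilon_n\|\eta_n\|=o(r_n)$. Then $Q_n=o(r_n^2/\varepsilon_n)\to0$. By (17), however, $Q_{n+2}-Q_n$ eventually has a fixed sign and modulus at least $c\varepsilon_n$. This contradicts $\sum\varepsilon_n=\infty$. Positivity of both upper limits now follows from (13), $f(x_n)\asymp\|\xi_n\|^2$ and $f(X_{n,i})\asymp\|G_{n,i}\|^2$. ■

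For $p>4$, the total dual phase $\sum\varepsilon_n$ is finite, and the motion freezes.

*Proposition 8:* Let $p>4$ and $f\in\mathcal S_{\mu,L}$.

(a) Along every orbit, $x_\infty=\lim\rho^Nx_N$ exists and $f(X_{N,i})=O(N^{-2(p-3)})$. If $x_\infty\ne0$, then $f(X_{N,i})\asymp N^{-2(p-3)}$.

(b) For each large $n$, the states $(x_n,v_n)$ that lead to $x_\infty=0$ form a null set in $\mathbb R^{2d}$.

(c) There is $C_*=C_*(s,p,\alpha)$ such that $\mu h^p\ge C_*$ implies

$$\|x_\infty-x_0\|\le\frac{C_*}{2\mu h^p}\|x_0\|.$$

In that case, no start other than the minimizer converges to the minimizer.

(d) For any $h$, let $f$ be a quadratic whose Hessian has no eigenvalue in a certain countable set. Then the orbit exists and is unique, and $x_\infty\ne0$ whenever $x_0\ne0$.

*Proof:* We have $\|\Gamma_n\|\le\alpha/c_1$, so $C_0$ can be chosen to depend only on $s$ and $\alpha$. Also $\underline\sigma_n\ge\beta c_1^m(n+1)^m$. Put

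$$M_n=\max\Big\{\|\xi_n\|,\frac{\|\eta_n\|}{\kappa(n+1)}\Big\},\qquad e_n=\frac{C_1}{\mu h^p}(n+1)^{1-m}.$$

Choose $C_1=C_1(s,p,\alpha)$ large. Once Lemma 2 applies, (7) and (9) bound each of

$$\|X_n\|,\qquad\|\xi_{n+1}-\xi_n\|,\qquad\|\eta_{n+1}-\eta_n-\kappa\xi_n\|$$

by $e_nM_n$. Hence $M_{n+1}\le(1+e_n)M_n$. Since $\sum e_n<\infty$, the sequence $M_n$ is bounded, $\xi_n$ converges, and

$$\|x_\infty-\xi_n\|\le\Big(\prod_{l\ge n}(1+e_l)-1\Big)M_n. \tag{19}$$

Moreover, $X_n=O(n^{1-m})$ and $\eta_n/n\to\kappa x_\infty$. By (5), $\Sigma_nG_n=uv_n+O(1)$. This proves (a).

The difference of two solutions also satisfies (19). Take $n$ so large that the factor in (19) is at most $1/2$. Two states leading to $x_\infty=0$ then satisfy $\|x_n-\tilde x_n\|\le\|v_n-\tilde v_n\|$. All such states lie on one Lipschitz graph, which proves (b).

If $\mu h^p$ is large, Lemma 2 applies from $n=0$. Since $M_0=\|x_0\|$, (19) gives (c).

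For (d), it suffices to take $\nabla f(x)=\lambda x$ and $x_0=1$. Fix $\mu>0$ and allow complex $\lambda$ with $|\lambda|>\mu$. The estimates above use only $\|G_n\|\ge\mu\|X_n\|$. So, from some index on, the step matrices are holomorphic in this region, and the convergence in (19) is uniform for bounded data. The finitely many earlier steps are rational in $\lambda$. Thus $x_\infty(\lambda)$ is meromorphic for $|\lambda|>\mu$. It is not identically zero by (c), so it has countably many zeros. Let $\mu\to0$ and use Remark 4. ■

*Proposition 9:* Let $2<p\le3$ and $K>1$. There are $\mu>0$, a function $f\in\mathcal S_{\mu,K\mu}\cap C^\infty(\mathbb R^7)$ and a point $x_0$ with the following properties.

- The function $f$ is quadratic near its minimizer, and each derivative of order at least two is bounded.
- The stage equations have a unique solution at every step.
- If $p<3$, then $\|x_N\|$ and all $\|X_{N,i}\|$ eventually exceed $\exp(cN^{3-p})$ for some $c>0$.
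- If $p=3$, they eventually exceed $N^M$, where $M$ can be prescribed in advance.

The proof is in Section IV. The growth matches the upper bounds of Proposition 6, and we can now state the main result.

*Theorem 10:* Fix any Gauss method, any $h>0$, $t_0\ge0$ and $\alpha\ge0$, and let $p>2$.

1. The iterates converge to $x^*$ for every $f\in\mathcal S$ and every orbit if and only if $3<p\le4$.
2. For no $p$ does $f(x_N)-f(x^*)=o(1/N)$ hold for all orbits on strongly convex quadratics.
3. The stages converge to $x^*$ for every $f\in\mathcal S$ and every orbit if and only if $p>3$.
4. The bound $f(X_{N,i})-f(x^*)=O(N^{-p})$ holds for every $f\in\mathcal S$ and every orbit if and only if $p\ge6$.

*Proof:* Part 1 follows from Propositions 6, 8(d) and 9. Part 2 follows from Remark 4 and Proposition 7 when $p\le4$, and from Proposition 8(d) when $p>4$. Part 3 follows from (7) and Propositions 6, 8(a) and 9.

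For part 4, Proposition 8(a) gives sufficiency, since $2(p-3)\ge p$ when $p\ge6$. On suitable quadratics the exact exponent is $3(p-2)/2$ for $p\le4$ and $2(p-3)$ for $4<p<6$. Both are smaller than $p$. ■

Damping at infinity is a classical remedy for stiffness [14]. For comparison, we record its effect here.

*Proposition 11:* Let $p>2$ and $f\in\mathcal S$. For any method of Section II-B, every nontrivial orbit satisfies $\|(x_N,v_N)\|^{1/N}\to|R(\infty)|$.

*Proof:* For $\delta>0$, let $q_n=\|x_n\|+\delta\|v_n\|$. By (6) and (7),

$$\big|q_{n+1}-|\rho|q_n\big|\le\big(\delta|b^TA^{-1}u|+C_\delta\varepsilon_n^2\big)q_n.$$

Iterate, take $N$-th roots, and let $\delta\to0$. ■

Methods with $R(\infty)=0$, such as Radau IIA, therefore converge superlinearly for every $p>2$.

*Remark 12:* Theorem 21 of [9] asserts geometric convergence for all A-stable methods. Its bounded-gradient hypothesis must be read on bounded sets, since $f$ is strongly convex. With that reading, Propositions 7 and 8 contradict it on quadratics. The argument in [9] iterates a one-step estimate with constants fixed at $t_0$, although these constants change with time.

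## IV. CONSTRUCTION OF A DIVERGENT ORBIT

We prove Proposition 9 by prescribing an orbit and then fitting a convex function to it. This strategy has been used for Runge-Kutta contractivity [17] and for heavy-ball cycles [18]. Here infinitely many stages must be fitted. We keep them apart by using three rotations with poorly approximable frequencies. A seventh coordinate lets the orbit start from rest.

Throughout, $0<m\le1$. Multiplying $f$ by a constant has the same effect as multiplying $\beta$ by it. We may therefore choose $\beta$ freely, keeping $\tau_0$ fixed, and seek $f$ with Hessian uniformly close to $I$.

Let $\nu_1=1$. Since $\sum q^{-4/3}<\infty$, the Borel-Cantelli lemma provides $\nu_2,\nu_3\in(1,2)$, as close to $1$ as we wish, and $c_\nu>0$ such that

$$\max_{k=2,3}\operatorname{dist}(q\nu_k,\mathbb Z)\ge c_\nu q^{-2/3}\qquad(q=1,2,\dots).$$

It follows that, for real $\psi\neq0$,

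$$\max_k|\sin(\nu_k\psi)|\ge c\,\Delta(\psi),\qquad \Delta(\psi)=\min\{|\psi|,|\psi|^{-2/3}\}. \tag{20}$$

Indeed, write $|\psi|=\pi(q+a)$ with $q$ an integer and $|a|\le1/2$. If $q=0$ or $|a|\ge c_\nu q^{-2/3}/4$, use $k=1$. Otherwise use $k=2$ or $k=3$.

Let $H=\operatorname{diag}(\nu_k^{-2})$ on $\mathbb C^3=\mathbb R^6$. We choose a small $\delta>0$, then $\beta\le\delta/4$, and then $n_0$ so large that

$$\varepsilon_n\le\delta,\qquad 1/\tau_n\le\delta\varepsilon_n^2/4\qquad(n\ge n_0). \tag{21}$$

Put

$$\ell_n=\varepsilon_n^2\exp\Big(\delta\sum_{l=n_0}^{n-1}\varepsilon_l^2\Big).$$

By (21), $\ell_{n+1}\ge\ell_n\exp(\delta\varepsilon_n^2/2)$, and $\varepsilon_n\ell_n$ is increasing. In the next two lemmas, the constants do not depend on $\delta$, $\beta$ or $n_0$.

*Lemma 13:* There are $x_n,v_n,X_{n,i},G_{n,i}\in\mathbb C^3$, for $n\ge n_0$, that satisfy the linear relations (5)-(6), with $\|x_n\|\asymp\ell_n/\varepsilon_n$ and

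$$G_{n,i}-HX_{n,i}=O(\delta\varepsilon_n\ell_n). \tag{22}$$

The $k$-th component of $X_{n,i}$ is

$$X_{n,i}^k=\rho^nu_i\nu_k^2\ell_n\exp\Big(\mathrm i\Theta_n^k+\mathrm i\kappa\nu_k(\gamma_i+\tfrac12)\varepsilon_n+O(\delta\varepsilon_n)\Big), \tag{23}$$

where the $\Theta_n^k$ are real and $\Theta_{n+1}^k-\Theta_n^k=\kappa\nu_k\varepsilon_n+O(\varepsilon_n^3)$.

*Proof:* We treat one component $k$. Let $\omega_n=1/(\nu_k\varepsilon_n)$, and let $\theta_n$ be the angle in (12). We take

$$X_n=\bar X_n+\rho^nu\zeta_n$$

with a control $\zeta_n\in\mathbb C$, and define $G_n$ by (5). By (9) and Lemma 3, the control adds $-\zeta_n(\kappa,\kappa^2/2)$ to $(\xi_{n+1},\eta_{n+1})$. It therefore does not affect the next value of $z=\eta-\kappa\xi/2$.

In the coordinates $(z,\xi)$, the map (12) is a matrix $U_n$ with eigenvalues $e^{\pm\mathrm i\theta_n}$. Its first row has entries

$$P_n=\cos\theta_n+\frac{\kappa\sin\theta_n}{2\omega_n}=1+O(\varepsilon_n^2),\qquad T_n=\Big(\omega_n+\frac{\kappa^2}{4\omega_n}\Big)\sin\theta_n=\kappa+O(\varepsilon_n^2).$$

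Define

$$\Lambda_n=e^{\mathrm i\theta_n+\delta\varepsilon_n^2},\qquad \Xi_n=\frac{\Lambda_n-P_n}{T_n}=\mathrm i\nu_k\varepsilon_n+O(\varepsilon_n^2).$$

Prescribe $z_{n_0}=1$, $z_{n+1}=\Lambda_nz_n$ and $\xi_n=\Xi_nz_n$. Then $\varepsilon_n^2|z_n|=\ell_n$ and $|\xi_n|\asymp\ell_n/\varepsilon_n$. Direct multiplication gives

$$U_n\binom1{\Xi_n}=\Lambda_n\binom1{\Xi_n}-\frac{\det(\Lambda_nI-U_n)}{T_n}\binom01.$$

Hence the prescribed sequence satisfies (9) if we choose

$$\kappa\zeta_n=\Big[\Lambda_n(\Xi_n-\Xi_{n+1})-\frac{(\Lambda_n-e^{\mathrm i\theta_n})(\Lambda_n-e^{-\mathrm i\theta_n})}{T_n}\Big]z_n.$$

The number $\Xi_n$ is a smooth function of $\varepsilon_n$ near zero, uniformly in $\delta$. So the first term in the bracket is $O(\varepsilon_n/\tau_n)=O(\delta\varepsilon_n^3)$. The second is $O(\delta\varepsilon_n^2)\,O(\varepsilon_n)$. Thus $\zeta_n=O(\delta\varepsilon_n\ell_n)$.

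By (10) and the definition of $\gamma_i$,

$$\rho^n\bar X_{n,i}=\omega_n^{-2}u_iz_n\big(1+(\gamma_i+\tfrac12)\kappa\Xi_n+O(\varepsilon_n^2)\big).$$

This gives (23) with $\Theta_n^k=\sum_{l=n_0}^{n-1}\theta_l$. Finally, (11) gives $G_n-HX_n=O(|\zeta_n|+\ell_n/\tau_n)$, which implies (22). ■

*Lemma 14:* There is $c_*>0$ such that, if $\delta$ is small and $n_0$ is large enough,

$$\|X_{n,i}-X_{n',j}\|\ge c_*\varepsilon_{n'}\ell_{n'}$$

whenever $n_0\le n\le n'$ and $(n,i)\ne(n',j)$.

*Proof:* By (23), $\|X_{n,i}\|\asymp\ell_n$. The claim is therefore clear if $\ell_{n'}/\ell_n$ exceeds a suitable constant.

Otherwise $\delta\sum_{l=n}^{n'-1}\varepsilon_l^2=O(1)$, and (21) gives $\tau_{n'}/\tau_n=O(1)$. Hence $\varepsilon_l\asymp\varepsilon_n$ for $n\le l\le n'$, and $n'-n=O(\delta^{-1}\varepsilon_n^{-2})$. Put

$$\psi=\kappa\Big[\sum_{l=n}^{n'-1}\varepsilon_l+(\gamma_j+\tfrac12)\varepsilon_{n'}-(\gamma_i+\tfrac12)\varepsilon_n\Big].$$

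If $n'=n$, then $\psi=\kappa(\gamma_j-\gamma_i)\varepsilon_n$. If $n'>n$, then

$$\psi/\kappa\ge(n'-n+\gamma_j-\gamma_i)\varepsilon_{n'}-\tfrac32(n'-n)\varepsilon_n/\tau_n.$$

The $\gamma_i$ are distinct points of $(0,1)$, so in both cases

$$c(1+n'-n)\varepsilon_n\le|\psi|\le C/(\delta\varepsilon_n). \tag{24}$$

By (23) and (24), the arguments of $X_{n',j}^k$ and $X_{n,i}^k$ differ modulo $\pi$ by

$$\nu_k\psi+O(\delta\varepsilon_n+\varepsilon_n^2|\psi|).$$

For large $n_0$, (24) also gives

$$\Delta(\psi)\ge c\varepsilon_n,\qquad \frac{\varepsilon_n^2|\psi|}{\Delta(\psi)}\le C\delta^{-5/3}\varepsilon_n^{1/3}\le\delta.$$

The error in the argument is thus $O(\delta\Delta(\psi))$. By (20), for small $\delta$ and some $k$, the sine of the angle between the two components has modulus at least $c\varepsilon_n$. Now apply $|z'-z|\ge|z'|\,|\sin(\arg z'-\arg z)|$. ■

*Lemma 15:* There are $\delta_0,\beta_0>0$ such that, if $\|\nabla^2f-I\|\le\delta_0$ everywhere and $\beta\le\beta_0$, then (5) has a unique solution for every $n\ge0$ and every state.

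*Proof:* The matrix $A^{-2}$ has no eigenvalue in $(-\infty,0]$. So $\|(A^{-2}+\sigma I)^{-1}\|\le C/(1+\sigma)$ for all $\sigma\ge0$. The left side of (5) differs from $(A^{-2}+\sigma_nI)X_n$ by a map with Lipschitz constant at most $(\delta_0+C/\tau_n)(1+\sigma_n)$. For small $\delta_0$, the contraction principle therefore applies from some index on, and this index does not depend on $\beta$.

By (8), $BA^{-1}$ has positive semidefinite symmetric part. Since $B\Gamma_n$ is positive definite or zero, each $D_n$ is invertible. For the finitely many remaining indices, (5) is thus a small Lipschitz perturbation of an invertible linear equation when $\beta$ is small. ■

*Lemma 16:* Let $\beta\le\beta_0$, and let $Y_{n,i}(\lambda)$ be the stages for the objective $\lambda y^2/2$ with $y_0=1$. For every large $n_0$, there are $\lambda$ arbitrarily close to $1$ with the following property. Each $Y_{n,i}$ with $n\in\{n_0-2,n_0-1\}$ has positive distance from the set

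$$\{0\}\cup\{Y_{n',j}:(n',j)\ne(n,i)\}.$$

*Proof:* The $Y_{n,i}$ are rational in $\lambda$. They are regular at $0$ because $D_n$ is invertible, and $Y_{n,i}(0)=1$. The numbers $Z_{n,i}=-Y_{n,i}'(0)$ are the position stages of (3)-(4) with $G_n=-\mathbf 1$ and zero initial data. For that recursion,

$$V_{n,i}=(1+O(1/n))v_n+O(\sigma_n),\qquad v_{n+1}=\Big(1-\frac\alpha n+O(n^{-2})\Big)v_n+(1+O(1/n))\sigma_n.$$

An integrating factor asymptotic to $n^\alpha$ gives $v_n\sim n\sigma_n/(\alpha+m+1)$. Consequently $Z_{n,i}=x_n+(c_i+o(1))v_n$ and $x_{n+1}=x_n+(1+o(1))v_n$. So $x_n\to\infty$, and eventually

$$x_n<Z_{n,1}<\dots<Z_{n,s}<x_{n+1}.$$

For large $n$, the rational function $Y_{n,i}$ therefore differs from every other $Y_{n',j}$ and from zero. Outside a countable set of $\lambda$, their values differ too. Finally, $Y_{n',j}\to0$ as $n'\to\infty$ by Proposition 7, so the distance is positive. ■

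*Proof of Proposition 9:* Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. The *bump* with center $a$, slope $g$ and radius $r$ is

$$x\mapsto\langle g,x-a\rangle\,\chi(\|x-a\|/r).$$

Its gradient at $a$ is $g$, and its $q$-th derivative is bounded by $C_q\|g\|r^{1-q}$.

*The steps $n\ge n_0$.* Add to $\frac12\langle x,Hx\rangle$ the bumps with centers $X_{n,i}$, slopes $G_{n,i}-HX_{n,i}$ and radii $c_*\varepsilon_n\ell_n/3$. Call the result $f_1$. By Lemma 14 the supports are disjoint. They also avoid the origin and tend to infinity, so $f_1$ is smooth.

By (22), $\|\nabla^2f_1-H\|=O(\delta)$. The radii are bounded below, so each higher derivative is bounded. Since $\nabla f_1(X_{n,i})=G_{n,i}$, the sequence of Lemma 13 solves the scheme for $f_1$ from step $n_0$ on.

*The steps $n<n_0$.* Set all six-dimensional variables to zero for $n<n_0-2$. For $n=n_0-2$ and $n=n_0-1$, take $X_n=\rho^nu\zeta_n$ and define $G_n$ by (5). By (9),

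$$\xi_{n_0}=-\kappa(\zeta_{n_0-2}+\zeta_{n_0-1}),\qquad \eta_{n_0}-\tfrac\kappa2\xi_{n_0}=-\kappa^2\zeta_{n_0-2}.$$

So the two controls can be chosen to reach the initial state of Lemma 13. It remains to realize the $2s$ gradients prescribed in these two steps.

Take $\lambda$ from Lemma 16, and let $3a>0$ be the least of the distances in that lemma. For large $J$, define $f$ on $\mathbb R^7$ by adding $2s$ bumps to $f_1(x)+\lambda y^2/2$. For $n\in\{n_0-2,n_0-1\}$, they have

$$\text{center }(X_{n,i},JY_{n,i}),\qquad \text{slope }(G_{n,i}-\nabla f_1(X_{n,i}),0),\qquad \text{radius }aJ.$$

Their supports are disjoint and contain neither the origin nor any other point $(X_{n',j},JY_{n',j})$. Their Hessians are $O(1/J)$. Hence the points $(X_{n,i},JY_{n,i})$, $n\ge0$, are the stages of an orbit for $f$ that starts at rest at $(0,J)$.

*Choice of parameters.* Take $\nu_k$ and $\lambda$ close to $1$, $\delta$ small and $J$ large. Then $\nabla^2f$ is uniformly as close to $I$ as we wish. This gives the condition number bound, and Lemma 15 gives uniqueness once $\beta\le\beta_0$.

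The iterates and stages have norm at least $c\ell_N$. If $m<1$, then $\log\ell_N\asymp N^{1-m}$. If $m=1$, then $\ell_N\asymp N^{\delta/\beta-1}$, and we take $\beta$ small enough that $\delta/\beta>M+1$. Multiplying $f$ by $\beta/(p^2h^p)$ restores the given step size. ■

## V. EXAMPLES

### A. THE IMPLICIT MIDPOINT RULE

For $s=1$ and $\alpha=0$, the duality is an exact identity. With $g_n=\sigma(\tau_n+\frac12)\nabla f(X_n)$, equations (3)-(4) give

$$X_{n+1}-2X_n+X_{n-1}=-\tfrac14(g_{n+1}+2g_n+g_{n-1}).$$

For $\tilde X_n=(-1)^nX_n$ and $\tilde g_n=(-1)^ng_n$, the same equation reads

$$\tilde g_{n+1}-2\tilde g_n+\tilde g_{n-1}=-4(\tilde X_{n+1}+2\tilde X_n+\tilde X_{n-1}).$$

If $f$ is even, this is the midpoint recursion for $\tilde g''=-16\nabla f^*(\tilde g/\sigma)$, which is (15) with $\tilde g=2\eta$.

### B. THE TWO-STAGE METHOD

The method tested in [9] has $s=2$, $\rho=1$, $u=(2\sqrt3,-2\sqrt3)^T$ and $\kappa=12$. On a generic quadratic, its exact rate is $N^{-1/2}$ for $p=3$. For $p=4$ it is $N^{-1}$, provided that $h^4\lambda_{\max}<36$. For $p=5$, the iterates converge to a point that is not the minimizer.

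These regimes begin only after the frequency per step, $\sqrt{\lambda\sigma(\tau)}$, passes one. For $\lambda=1$ and $h=10^{-2}$, this happens at $\tau\approx1.1\times10^5$, $2500$ and $740$ for $p=3$, $4$ and $5$, respectively. A run of $10^4$ steps would pass that point for $p=4$ and $p=5$ but not for $p=3$. This agrees with the pattern reported in [9], although the comparison is only qualitative.

## VI. CONCLUSION AND DISCUSSION

For $p>2$, a fixed-step Gauss method applied to (1) eventually follows a frictionless ODE for the Fenchel conjugate. It minimizes every smooth strongly convex function exactly when $3<p\le4$. Below this window, discretization errors can outweigh the decay of the dual energy. Above it, the dual motion stops before reaching the minimizer. The rate $O(N^{-p})$ is recovered by using a method with $|R(\infty)|<1$, or by keeping the Gauss method, taking $p\ge6$ and returning a stage.

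All results are asymptotic at fixed $h$ and assume that the stage equations are solved exactly. We do not know the least dimension in which divergence occurs for $p\le3$. Objectives that are not strongly convex, such as the logistic loss, have conjugates without a Lipschitz gradient and need a different analysis.
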